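\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\bs}{{\bar\sigma}}

\begin{document}
\title{Exponential Decay of the Rate of Binary Deletion Correcting Codes near the Zero-Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decay of the asymptotic rate function of binary deletion correcting codes near its zero is determined, up to a constant factor in the exponent. For all sufficiently small $\delta>0$, the largest codes that correct a fraction $\sqrt2-1-\delta$ of worst-case deletions are shown to have asymptotic rate $2^{-\Theta(1/\delta)}$. Earlier results place this rate between $2^{-\mathrm{poly}(1/\delta)}$ and $O(\delta)$.

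The upper bound uses a score on strings that is monotone under insertion. Its level sets give the alignments with which Hamai recently located the threshold $\sqrt2-1$. These alignments are shown to be improvable whenever two strings contain clusters of comparable size.

The lower bound concatenates the inner strings of Bukh, Guruswami and H{\aa}stad with a new, non-explicit outer code. It holds for every fixed alphabet size $q$, with $1-2/(q+\sqrt q)$ in place of $\sqrt2-1$. The upper bound is proved only for the binary alphabet.
\end{abstract}

\section{Introduction}
In a \textit{deletion channel} some symbols of the input string are removed, and the receiver sees the rest, in order, without being told their positions. An $s$-\textit{deletion correcting code} of length $n$ is a set of strings that remain distinguishable after any $s$ deletions. This paper concerns the case where $s$ is a fixed fraction $\tau$ of $n$. The exponential growth of the largest $q$-ary code is then measured by the \textit{asymptotic rate function} $R_q(\tau)$.

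To describe the problem, take the binary alphabet. Kulkarni and Kiyavash~\cite{KK} bounded $R_2$ by viewing a code as a matching in a hypergraph and passing to fractional matchings. They pointed out that their bound does not detect where $R_2$ vanishes. That point is now known. Bukh, Guruswami and H{\aa}stad~\cite{BGH} showed that the rate is positive for $\tau<\tau^*$, where
\[
\tau^*\triangleq\sqrt2-1,
\]
and Hamai~\cite{Hamai} showed that it is zero at $\tau^*$.

The threshold alone does not say how much information can be sent at a noise level just below it. Shortening a code and applying~\cite{Hamai} gives $R_2(\tau^*-\delta)\le\delta/\tau^*$, whereas the codes of~\cite{BGH} have rate $2^{-\mathrm{poly}(1/\delta)}$. For substitution errors, the rate at distance $\delta$ from the threshold lies between the orders $\delta^2$ and $\delta^2\log(1/\delta)$~\cite{MRRW}. One may therefore ask whether the very small rate of the known deletion correcting codes is due to their construction or to the channel.

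We show that it is due to the channel, and we find the order of the exponent. There are absolute constants $c,C,\delta_0>0$ such that
\begin{equation}
2^{-C/\delta}\le R_2(\tau^*-\delta)\le 2^{-c/\delta},\qquad 0<\delta\le\delta_0. \label{eq:main}
\end{equation}
Both inequalities hold whether the rate is defined by an upper or a lower limit. Equivalently, the largest fraction of deletions correctable at a small rate $R$ is $\tau^*-\Theta(1/\log(1/R))$. In particular $R_2$ vanishes at $\tau^*$ faster than every power of $\delta$. We have not optimized the constants, and \eqref{eq:main} gives no numerical improvement for moderate $\delta$.

The bounds are obtained as follows. Features of a string at scales above $2^J$ can be described with $O(J2^{-J})$ bits per symbol. A code of higher rate must therefore rely on the roughly $J$ dyadic scales below $2^J$. Two strings with the same statistics then have features of a common scale at an $\Omega(1/J)$ fraction of the pairs of locations. We show that these coincidences lengthen the alignments of~\cite{Hamai} by $\Omega(n/J)$. For the lower bound we use $J$ inner strings, each with its own scales. A uniformly random outer code would let the channel align equal inner strings on a fraction of order $1/\sqrt J$ of the length. We construct an outer code for which this fraction is $O(1/J)$, using only $O(J)$ further scales.

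\subsection{Related work}
Bounds on deletion correcting codes begin with Levenshtein~\cite{Lev66,Lev02}. The linear programming method of~\cite{KK} rests on the fact that the number of runs, and more generally the size of a deletion set, cannot decrease under insertion. Our score has the same property, though we use it differently. The method of~\cite{KK} was developed by Cullina and Kiyavash~\cite{CK}. Chee, Vu and Vu~\cite{CVV} showed that for one binary deletion it is accurate to an exponentially small relative error. For any fixed number $s\ge2$ of deletions, En Gad~\cite{EnGad} recently improved Levenshtein's lower bound polynomially.

For a fixed fraction of deletions, Yasunaga~\cite{Yasunaga} proved an Elias-type bound; see also Yang~\cite{Yang} and, for list decoding, Con, Doron and Ribeiro~\cite{CDR}. The question of the zero-rate threshold was studied by Kash \textit{et al.}~\cite{Kash}. Guruswami, He and Li~\cite{GHL} proved that the binary threshold is less than $1/2$, and Hamai~\cite{Hamai} determined it.

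Our upper bound builds directly on~\cite{Hamai}. The bounded walks, the function on the grid of position pairs, the counting of marked cells in a diagonal band, and the stretching of strings are all from that paper. The use of short records and of a regularity argument goes back to~\cite{GHL}; see also~\cite{APP}. We prove these ingredients again in the form we need. The new steps are the weighted count in Lemma~\ref{lem:level}, the clusters of Lemmas~\ref{lem:surplus} and~\ref{lem:many}, and the recording of coarse structure, which limits the number of scales. In the lower bound, the inner strings and their analysis follow~\cite{BGH}, except that our consecutive scales differ only by a factor of two. The outer code of Lemma~\ref{lem:outer} is new. It combines the use of many run lengths, as in~\cite{BukhMa,BGH}, with random symbols.

\subsection{Organization}
Section~\ref{sec:pre} contains notation and two elementary lemmas. Section~\ref{sec:score} introduces the score and derives lower bounds on common subsequences. The upper bound in \eqref{eq:main} is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses what remains open. One covering argument is deferred to the Appendix.

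\section{Preliminaries}\label{sec:pre}
Let $\Fbb_q=\{0,\dots,q-1\}$. For a string $w$ we write $|w|$ for its length and $|w|_\sigma$ for the number of occurrences of the symbol $\sigma$. A \textit{run} is a maximal substring of equal symbols. The interval $(a,b]$ consists of the positions $a+1,\dots,b$, and $w_I$ is the substring on an interval $I$. Prefixes and suffixes are written $w_{\le i}$, $w_{<i}$ and $w_{>i}$. For a binary symbol, $\bs=1-\sigma$. Logarithms are binary unless indicated, and $H_2$ is the binary entropy function. The length of a longest common subsequence of $u$ and $v$ is $\LCS(u,v)$.

\begin{definition}
A set of strings in $\Fbb_q^n$ is an $s$-deletion correcting code if $\LCS(u,v)<n-s$ for any two distinct members $u,v$. A largest such set is denoted by $\mathcal C^*_{q,s,n}$. We write $\overline R_q(\tau)$ and $\underline R_q(\tau)$ for the upper and lower limits of $\frac1n\log_q|\mathcal C^*_{q,\lfloor\tau n\rfloor,n}|$ as $n\to\infty$.
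\end{definition}

We use the constants
\[
\gamma_q\triangleq\frac{2}{q+\sqrt q},\qquad \gamma\triangleq\gamma_2=2-\sqrt2=1-\tau^*,\qquad \omega_0\triangleq\frac\gamma2 .
\]
Expanding both sides verifies that, for every real $\omega$,
\begin{equation}
\tfrac12-\omega^2=\gamma(1-\omega)-(\omega-\omega_0)^2. \label{eq:square}
\end{equation}

Let $w^{(K)}$ be the string obtained by repeating every symbol of $w$ exactly $K$ times.

\begin{lemma}\label{lem:stretch}
$\LCS(u^{(K)},v^{(K)})\le K\,\LCS(u,v)$.
\end{lemma}
\begin{IEEEproof}
From the matched pairs of a common subsequence, retain those numbered $1,K+1,2K+1,\dots$. In each string the retained positions are at least $K$ apart, so they come from distinct positions of $u$ and of $v$.
\end{IEEEproof}

A \textit{chain} is a set of distinct pairs $(i,j)$ that can be listed with both coordinates nondecreasing. Suppose two strings are cut into $p$ and $p'$ blocks. The pairs of blocks joined by the matches of a common subsequence form a chain, and this chain has fewer than $p+p'$ elements.

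\begin{lemma}\label{lem:chain}
Let $u,v$ be independent uniformly random strings of lengths $p,p'$ over an alphabet of size $Q\ge64$. Let $k$ be an integer with
\[
k\ge 8\sqrt{pp'/Q}+64(p+p')/Q .
\]
With probability at least $1-2^{-k}$, there is no chain of $k$ pairs $(i,j)$ with $u_i=v_j$.
\end{lemma}
\begin{IEEEproof}
There are at most $\binom{p+k}{k}\binom{p'+k}{k}$ chains of size $k$. Each successive pair of a chain involves a new position, so all $k$ equalities hold with probability $Q^{-k}$. The expected number of chains of equalities is therefore at most
\[
\left[e^2\left(\frac{pp'}{k^2Q}+\frac{p+p'}{kQ}+\frac1Q\right)\right]^k\le\left(\frac{3e^2}{64}\right)^k\le2^{-k}.
\]
\end{IEEEproof}

\subsection{Background on the deletion hypergraph}
The hypergraph of~\cite{KK} has vertex set $\Fbb_2^{n-s}$. Its hyperedges are the sets of subsequences of the strings in $\Fbb_2^n$, and its matchings are the codes. Every vertex lies in exactly $\iota=\sum_{j\le s}\binom nj$ hyperedges, so the constant weight $1/\iota$ is a fractional matching. Hence no fractional transversal can give a bound on $\overline R_2(\tau)$ below $1-H_2(\tau)$ for $\tau\le\tau^*$. This quantity exceeds $0.02$ even at $\tau^*$.

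We work instead with cliques of the line graph. Each string will be given a \textit{record}, in such a way that any two strings with the same record are confusable. A code then has at most as many codewords as there are records.

\section{A monotone score and common subsequences}\label{sec:score}
All strings in this section are binary, and $h$ is a positive integer. Constants in $O(\cdot)$ are absolute.

\subsection{The score}
A \textit{template} for $w$ is a string $\theta$ of the same length. It has a \textit{mismatch} at $i$ if $\theta_i\ne w_i$, and a \textit{switch} at $i$ if $\theta_i\ne\theta_{i+1}$. Its cost is the number of mismatches plus $h$ times the number of switches. Its score is $|w|$ minus its cost.

\begin{definition}
The least cost of a template for $w$ is denoted by $c_h(w)$. The score of $w$ is $\Phi(w)=|w|-c_h(w)$.
\end{definition}

Let $A_\sigma(u)$ be the largest score of a template for $u$ when a further $h$ is subtracted if its last symbol is not $\sigma$. Define $B_\sigma(v)$ in the same way, using the first symbol. Both are zero on the empty string. Then
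\begin{equation}
\Phi(uv)=\max_\sigma\,[A_\sigma(u)+B_\sigma(v)]. \label{eq:split}
\end{equation}
For nonempty $z$, the best score of a template for $uzv$ that equals $\sigma$ throughout $z$ is
\begin{equation}
A_\sigma(u)+|z|_\sigma+B_\sigma(v). \label{eq:middle}
\end{equation}
Define the \textit{leads} of $\sigma$ by
\[
X_\sigma(u)=A_\sigma(u)-A_\bs(u),\qquad Y_\sigma(v)=B_\sigma(v)-B_\bs(v).
\]
They are integers in $[-h,h]$, with $X_0=-X_1$ and $Y_0=-Y_1$.

\begin{lemma}\label{lem:score}
For all strings $u,v,w$ and each symbol $\sigma$ the following hold.
\begin{enumerate}
\item $c_h(u)+c_h(v)\le c_h(uv)\le c_h(u)+c_h(v)+h$.
\item $\Phi(u\sigma v)-\Phi(uv)$ is $1$ if $X_\sigma(u)+Y_\sigma(v)\ge0$, and is $0$ otherwise.
\item $X_\sigma(u\sigma)=\min(X_\sigma(u)+1,h)$ and $X_\sigma(u\bs)=\max(X_\sigma(u)-1,-h)$.
\item On any interval $P$, the walk $i\mapsto X_1(w_{\le i})$ makes $c_h(w_P)+O(h)$ upward steps.
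\end{enumerate}
Statements 3) and 4) also hold for $Y$, with strings read from right to left.
\end{lemma}
\begin{IEEEproof}
Statement 1) follows by restricting and concatenating templates. For 2), compare \eqref{eq:split} with the maximum of \eqref{eq:middle} over the two values of the template on the inserted symbol. Considering the last symbol of a template gives
\[
A_\sigma(u\sigma)=A_\sigma(u)+1,\qquad A_\bs(u\sigma)=\max\bigl(A_\bs(u),A_\sigma(u)+1-h\bigr).
\]
This proves 3). It also shows that $A_0+A_1$ grows by $1$ when the walk moves and by $2$ when it does not. Suppose the walk makes $U$ upward and $V$ downward steps on $u$. Then $A_0+A_1=2|u|-U-V$ and $A_1-A_0=U-V$. Since $\Phi(u)=\max(A_0,A_1)$, we get $c_h(u)=\min(U,V)$, which is within $h$ of $U$. Apply this to the two prefixes that delimit $P$, and use 1), to obtain 4). Finally, $c_h$ is invariant under reversal.
\end{IEEEproof}

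\subsection{Counting along level sets}
Let $f,g$ be strings of equal length and let $P=(p,p']$ be an interval. For $p\le i,j\le p'$ put
\[
F(i,j)=\Phi(f_{\le i}\,g_{>j}),\qquad G(i,j)=\LCS(f_{(p,i]},g_{(p,j]}).
\]
Up to an affine change, $F$ is the grid function of~\cite{Hamai}. By Lemma~\ref{lem:score}, it is nondecreasing in $i$ and nonincreasing in $j$, with steps of size at most one. The function $G$ is nondecreasing in both variables.

To each \textit{cell} $(i,j)\in P\times P$ we give the nonnegative weight
\begin{align}
W(i,j)={}&[F(i,j)-F(i-1,j)]\,[G(i,j)-G(i,j-1)]\nonumber\\
&+[F(i-1,j-1)-F(i-1,j)]\,[G(i,j-1)-G(i-1,j-1)]. \label{eq:weight}
\end{align}
The two differences of $F$ are the changes of score caused by inserting $f_i$, respectively $g_j$, between $f_{<i}$ and $g_{>j}$.

\begin{lemma}\label{lem:level}
If $F(i-1,j)$ takes at most $N$ values on a set $\mathcal B$ of cells, then
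\[
\sum_{(i,j)\in\mathcal B}W(i,j)\le N\cdot\LCS(f_P,g_P).
\]
\end{lemma}
\begin{IEEEproof}
It suffices to bound the weight of all cells with $F(i-1,j)=\ell-1$, for a fixed $\ell$. Let $\lambda(j)$ be the least $i\in[p,p']$ with $F(i,j)\ge\ell$, or $p'$ if there is none. This function is nondecreasing. For the cells in question, the first term of \eqref{eq:weight} vanishes unless $i=\lambda(j)$. The second vanishes unless $\lambda(j-1)<i\le\lambda(j)$. The weight of these cells in row $j$ is thus at most
\[
G(\lambda(j),j)-G(\lambda(j-1),j-1).
\]
The sum over $j$ telescopes and is at most $G(p',p')$.
\end{IEEEproof}

Call a cell \textit{marked} if $f_i=g_j=\sigma$ and $X_\sigma(f_{<i})+Y_\sigma(g_{>j})\ge0$. On a marked cell, $W(i,j)=G(i,j)-G(i-1,j-1)\ge1$. The \textit{surplus} of a set of cells is its total weight minus its number of marked cells. Surplus is nonnegative and additive over disjoint sets. The marked cells alone will account for the threshold, and the surplus for the behavior below it.

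\subsection{Clusters}
\begin{definition}\label{def:cluster}
Let $k\ge1$ be an integer. An interval $I=(a,b]$ is a $(\sigma,k)$-\textit{cluster} of $w$ if
\begin{enumerate}
\item $|w_I|_\sigma\ge12k$ and $|w_I|_\bs\le k$;
\item the leads $x=X_\sigma(w_{\le a})$ and $y=Y_\sigma(w_{>b})$ satisfy $x+y\le-11k$;
\item there are at least $k$ symbols $\bs$ within $3h$ positions before $I$, and at least $k$ within $3h$ positions after it.
\end{enumerate}
Its \textit{type} is $(k,x,y)$. Its \textit{hull} is the interval from the $k$th symbol $\bs$ before $I$ to the $k$th symbol $\bs$ after $I$, inclusive.
\end{definition}

Condition 2) implies $k\le2h/11$. It says that the surroundings of $I$ favor $\bs$, although $I$ itself is rich in $\sigma$. When two such intervals meet, the marks miss the matches between them.

\begin{lemma}\label{lem:surplus}
Let $f$ have a $(\sigma,k)$-cluster of type $(k,x,y)$ with first position $a+1$. Let $g$ have a $(\sigma,k)$-cluster of type $(k,x',y')$ with last position $b$. Suppose that $x+y'\le-11k$ and that the square $(a-3h,a+3h]\times(b-3h,b+3h]$ lies in $P\times P$. Then some rectangle of cells, contained in this square and in the product of the two hulls, has surplus at least $k^2$.
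\end{lemma}
\begin{IEEEproof}
Let $(a,a']$ be the shortest initial part of the first cluster that contains $5k$ symbols $\sigma$. Let $(b',b]$ be the shortest final part of the second that contains $5k$ symbols $\sigma$. Each has length at most $6k\le3h$. Let $i_k<\dots<i_1\le a$ be the last $k$ positions of $\bs$ in $f_{\le a}$, and let $b<j_1<\dots<j_k$ be the first $k$ positions of $\bs$ in $g_{>b}$. Our rectangle consists of the cells with $i_k\le i\le a'$ and $b'<j\le j_k$.

By Lemma~\ref{lem:score}, the lead of $\sigma$ rises only on reading $\sigma$ and falls only on reading $\bs$, by at most one each time. Therefore, on every cell of the rectangle,
\[
X_\sigma(f_{<i})+Y_\sigma(g_{>j})\le(x+5k)+(y'+5k)<0 .
\]
So inserting $\bs$ raises the score and inserting $\sigma$ does not. In particular, only cells with $f_i=g_j=\bs$ are marked, and there are at most $(2k)^2$ of them.

For $1\le t\le k$, sum the first term of \eqref{eq:weight} over column $i_t$ of the rectangle, and the second term over row $j_t$. The result is
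\[
[G(i_t,j_k)-G(i_t,b')]+[G(a',j_t-1)-G(i_k-1,j_t-1)].
\]
Since $G(i_t,j_k)\ge G(i_k-1,j_t-1)$, this is at least
\[
G(a',j_t-1)-G(i_t,b')\ge G(a',b)-G(a,b')\ge5k.
\]
The last inequality holds because $f_{(a,a']}$ and $g_{(b',b]}$ both contain $5k$ symbols $\sigma$. No term is used twice. The rectangle thus has weight at least $5k^2$ and surplus at least $k^2$.
\end{IEEEproof}

The next lemma shows that clusters account for a constant share of the cost, in every part of a string.

\begin{lemma}\label{lem:many}
Let $h\ge6$ and let every run of $w$ have length at least $12$. Then $w$ has four families of clusters, two with $\sigma=0$ and two with $\sigma=1$, with the following properties. Every parameter $k$ is a power of two. Within each family the hulls are pairwise disjoint. For every interval $P$, the sum of $k$ over the clusters of the four families that begin in $P$ is at least $c_h(w_P)/1248-O(h)$.
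\end{lemma}

The proof is a covering argument applied to an optimal template. It is given in the Appendix.

\section{The upper bound on the asymptotic rate function}\label{sec:upper}
Fix an integer $J$ larger than a suitable absolute constant, and put
\[
K=J^2,\qquad \bar h=K2^J .
\]
Then $\log\bar h\le2J$. A second integer $M$ will be taken large in terms of $J$. Put $D=M^6$ and $L=M^{2D}$. In this section $o(\cdot)$ refers to $M\to\infty$ with $J$ fixed, uniformly over all strings.

\subsection{Records}
We define the record of a string $u\in\Fbb_2^L$ by means of $w=u^{(K)}$. For each $h$ with $6\le h\le\bar h$, fix four families for $w$ as in Lemma~\ref{lem:many}, numbered so that the first two have $\sigma=0$. The \textit{tag} of a position $i$ consists of $w_i$ and, for each such $h$,
\begin{itemize}
\item the leads $X_1(w_{<i})$ and $Y_1(w_{>i})$;
\item for each family, the type of the cluster that begins at $i$, if any, and the type of the cluster that ends at $i$, if any.
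\end{itemize}
The number of possible tags is bounded in terms of $J$ alone. Let $\mu_P$ be the vector of relative frequencies of the tags on an interval $P$.

At \textit{depth} $\nu$, where $0\le\nu<D$, cut $w$ into $M^\nu$ equal intervals called \textit{parents}, and cut each parent into $M$ equal \textit{children}. The length of a child is a multiple of $KM^D$. A parent $P$ is \textit{regular} if $\|\mu_I-\mu_P\|_2\le M^{-2}$ for each of its children $I$.

\begin{lemma}\label{lem:regular}
At some depth, all but a fraction $1/M$ of the parents are regular.
\end{lemma}
\begin{IEEEproof}
For $0\le\nu\le D$, let $E_\nu\in[0,1]$ be the average of $\|\mu_P\|_2^2$ over the $M^\nu$ equal intervals. Then $E_{\nu+1}-E_\nu$ is the average of $\|\mu_I-\mu_P\|_2^2$ over all children $I$ at depth $\nu$, with $P$ the parent of $I$. For some $\nu<D$ it is at most $1/D=M^{-6}$. Within an irregular parent this average exceeds $M^{-5}$, and the claim follows.
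\end{IEEEproof}

Take the least such depth, and let $T$ be the length of a parent. The \textit{record} of $u$ lists this depth and, for each parent $P$, the vector $\mu_P$, whether $P$ is regular, and one further item.
\begin{itemize}
\item If $c_{\bar h}(w_P)\le\omega_0T$, call $P$ \textit{coarse}. Choose an optimal template for $w_P$ with penalty $\bar h$, and record the subsequence of $w_P$ left after deleting the mismatches. It has length at least $(1-\omega_0)T>0.7\,T$ and at most $1+T/\bar h$ runs.
\item Otherwise call $P$ \textit{fine}, and record the least $h\le\bar h$ with $c_h(w_P)>\omega_0T$.
\end{itemize}
In the fine case, using $w_P$ as its own template gives $c_h(w_P)\le hT/K$. Hence $h>\omega_0K\ge6$. Since $c_h\le\frac{h}{h-1}c_{h-1}$, the number $\omega=c_h(w_P)/T$ satisfies
\begin{equation}
0<\omega-\omega_0\le 2/K. \label{eq:omega}
\end{equation}

\begin{lemma}\label{lem:count}
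For large $M$ there are at most $2^{3J2^{-J}L}$ records.
\end{lemma}
\begin{IEEEproof}
A recorded subsequence is determined by its first symbol, its length and at most $T/\bar h$ run boundaries. So it has at most $2(T+1)2^{TH_2(1/\bar h)}$ possible values. There are at most $\sqrt L$ parents, and the remaining data for each take $O_J(\log L)$ bits. The logarithm of the number of records is therefore at most
\[
KL\,H_2(1/\bar h)+o(L)\le 2^{-J}L\log(e\bar h)+o(L)\le3J2^{-J}L .
\]
\end{IEEEproof}

\subsection{Strings with the same record}
\begin{lemma}\label{lem:fine}
There is an absolute constant $\kappa\in(0,0.1)$ such that the following holds when $J$, and then $M$, are large enough. Let $u,v\in\Fbb_2^L$ have the same record, and let $f=u^{(K)}$ and $g=v^{(K)}$. For every regular parent $P$,
\[
\LCS(f_P,g_P)\ge\Bigl(\gamma+\frac{\kappa}{2J}\Bigr)T .
\]
\end{lemma}
\begin{IEEEproof}
If $P$ is coarse, the recorded subsequence is common to $f_P$ and $g_P$, and $0.7>\gamma+0.1$. So let $P$ be fine, with recorded penalty $h$, and let $\omega=c_h(f_P)/T$. We apply Section~\ref{sec:score} to $f,g,P$ and $h$.

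Let $m=T/M$. A \textit{child square} is a product of two children of $P$. On every child, in either string, the tag frequencies are within $M^{-2}$ of the common vector $\mu_P$. Hence any count of cells in a child square that is defined by the two tags can be computed from $\mu_P$, with error $o(m^2)$. We bound the weight of a child square and then count levels.

\textit{Marked cells.} The fraction of cells with $f_i=g_j$ is at least $\frac12-o(1)$, since the two strings have the same symbol frequencies on $P$. For $-h\le e<h$, let $\xi_e$ be the frequency in $\mu_P$ of positions with symbol $1$ and $X_1=e$. Let $\eta_e$ be that of positions with symbol $1$ and $Y_1=e$. These positions are the upward steps of the two walks, so Lemma~\ref{lem:score} gives
\[
\sum_e\xi_e=\omega+o(1),\qquad \sum_e\eta_e=\omega+o(1).
\]
A group of $K$ equal symbols contains at most one step from $e$ to $e+1$, so $\xi_e\le1/K$. Steps from $e$ to $e+1$ alternate with steps from $e+1$ to $e$. Hence positions with symbol $0$ and $X_0=-1-e$ have frequency $\xi_e+o(1)$. Likewise, positions with symbol $0$ and $Y_0=-1-e$ have frequency $\eta_e+o(1)$.

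A cell with equal symbols is unmarked when the two leads sum to at most $-1$, which requires both to be less than $h$. In the above parametrization this means $e+e'\le-1$ for the symbol $1$, and $e+e'\ge-1$ for the symbol $0$. The fraction of such cells is therefore
\[
\sum_{e,e'}\xi_e\eta_{e'}+\sum_e\xi_e\eta_{-1-e}+o(1)\le\omega^2+\frac1K+o(1).
\]
So the fraction of marked cells is at least $\frac12-\omega^2-\frac1K-o(1)$.

\textit{Surplus.} Since $\omega>0.29$, Lemma~\ref{lem:many} shows that in one of the four families of $f$, the clusters beginning in $P$ have $\sum k\ge T/20000$. Use the family with this number in both strings. Let $\rho(k,x,y)$ be the frequency in $\mu_P$ of first positions of its clusters of type $(k,x,y)$, and let $\rho_k=\sum_{x,y}\rho(k,x,y)$. The clusters are disjoint, so the last positions of each type have the same frequency to within $1/T$.

For two types $(k,x,y)$ and $(k,x',y')$ we have $(x+y')+(x'+y)\le-22k$. At least one of the two orders therefore satisfies the condition of Lemma~\ref{lem:surplus}, and
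\[
\sum_{x+y'\le-11k}\rho(k,x,y)\,\rho(k,x',y')\ge\tfrac12\rho_k^2 .
\]
Discard first and last positions that lie within $3h$ of an end of a child. For each $k$, a child square still contains at least $(\frac12\rho_k^2-o(1))m^2$ of the rectangles of Lemma~\ref{lem:surplus}. All these rectangles, over all $k$, are pairwise disjoint, because the hulls are. The parameter $k$ takes at most $2J$ values, so the Cauchy--Schwarz inequality gives
\[
\frac12\sum_k(k\rho_k)^2\ge\frac1{4J}\Bigl(\sum_kk\rho_k\Bigr)^2\ge\frac\kappa J,\qquad \kappa\triangleq\frac{1}{4\cdot20000^2}.
\]
The surplus of the square is thus at least $(\kappa/J-o(1))m^2$.

Add the marked cells and use \eqref{eq:square}, \eqref{eq:omega} and $K=J^2$. For large $J$, every child square has weight at least
\begin{equation}
\Bigl(\gamma(1-\omega)+\frac{3\kappa}{4J}-o(1)\Bigr)m^2. \label{eq:childweight}
\end{equation}

\textit{Levels.} By Lemma~\ref{lem:score}, $F(i,j)=\Phi(f_{\le i})+\Phi(g_{>j})+O(h)$. Across a child, $\Phi(f_{\le i})$ rises by $m$ minus the number of upward steps, up to $O(h)$. The tags determine the upward steps, so this rise is $(1-\omega)m+O_J(m/M^2)$. Likewise $\Phi(g_{>j})$ falls by $(1-\omega)m+O_J(m/M^2)$ across a child. Over at most $M$ children these errors total $o(m)$, and a partial child contributes an error of at most $m$. Writing $P=(p,p']$, we get
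\[
F(i,j)=F(p,p)+(1-\omega)(i-j)+O(m).
\]

Let $\mathcal B$ be the union of the child squares whose two indices differ by at most $\sqrt M$. There are $(2-o(1))M^{3/2}$ such squares. On $\mathcal B$, the function $F(i-1,j)$ takes at most $(2+o(1))(1-\omega)\sqrt M\,m$ values. Lemma~\ref{lem:level} and \eqref{eq:childweight} now give
\[
\LCS(f_P,g_P)\ge\Bigl(\gamma+\frac{3\kappa}{4J(1-\omega)}-o(1)\Bigr)Mm,
\]
which proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,\delta_0>0$ such that
\[
\overline R_2(\tau^*-\delta)\le2^{-c/\delta},\qquad 0<\delta\le\delta_0 .
\]
\end{theorem}
\begin{IEEEproof}
Let $J=\lfloor\kappa/(4\delta)\rfloor$, which is large enough if $\delta_0$ is small. Fix $M$ large in terms of $J$. Suppose $u,v\in\Fbb_2^L$ have the same record. Concatenating the common subsequences of Lemma~\ref{lem:fine} over the regular parents, and applying Lemma~\ref{lem:stretch}, gives
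\[
\LCS(u,v)\ge\Bigl(1-\frac1M\Bigr)\Bigl(\gamma+\frac\kappa{2J}\Bigr)L\ge\Bigl(\gamma+\frac\kappa{3J}\Bigr)L .
\]

Cut a string of length $n$ into $\lfloor n/L\rfloor$ blocks of length $L$ and a remainder, and list the records of the blocks. Two strings with the same list have a common subsequence of length at least $(\gamma+\frac{\kappa}{3J})(n-L)$. Since $\delta\le\kappa/(4J)$, for large $n$ this is at least $n-\lfloor(\tau^*-\delta)n\rfloor$. Distinct codewords must therefore have distinct lists. By Lemma~\ref{lem:count}, $\overline R_2(\tau^*-\delta)\le3J2^{-J}$. For small $\delta$ this is at most $2^{-\kappa/(8\delta)}$.
\end{IEEEproof}

Letting $\delta\to0$ recovers Hamai's theorem that $\overline R_2(\tau^*)=0$.

\section{The lower bound on the asymptotic rate function}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:upper} has the right order. The construction works for every fixed $q\ge2$, and constants in $O(\cdot)$ may depend on $q$. We identify $\Zbb_J$ with $\{0,\dots,J-1\}$. For a string $t$ over $\Zbb_J$, the string $t+e$ is obtained by adding $e$ to every symbol.

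\subsection{The outer code}
\begin{lemma}\label{lem:outer}
Let $J\ge1000$ and $n_0\ge1$, and put $n_1=16^Jn_0$. There is a set $\mathcal T\subseteq\Zbb_J^{n_1}$ of size at least $2^{8n_0/J}/(J+1)$ such that
\[
\LCS(t,t'+e)\le842\,n_1/J
\]
for all distinct $t,t'\in\mathcal T$ and all $e\in\Zbb_J$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=16^J$. For each $z=(b,r)\in\Zbb_J^2$, independently choose a uniformly random string of length $\Lambda/4^b$ over $\Zbb_J$. Repeat each of its symbols $4^b$ times, and call the result $v_z$. We call $b=b(z)$ the \textit{scale} of $z$.

Let $z\ne z'$ have scales $b\le b'$. A common subsequence of $v_z$ and $v_{z'}+e$ induces a chain of equalities between the two underlying strings. Each element of the chain accounts for at most $4^b$ matches. Lemma~\ref{lem:chain}, with $Q=J$, $p=\Lambda/4^b$ and $p'=\Lambda/4^{b'}$, shows that
\begin{equation}
\LCS(v_z,v_{z'}+e)\le\Lambda\left(\frac{8\cdot2^{-|b-b'|}}{\sqrt J}+\frac{128}{J}\right), \label{eq:middlecode}
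\end{equation}
except with probability at most $2^{-4^J/J}$. There are at most $J^5$ choices of $(z,z',e)$. So we may fix the strings $v_z$ such that \eqref{eq:middlecode} always holds.

Call two strings $\mathbf z,\mathbf z'\in(\Zbb_J^2)^{n_0}$ \textit{compatible} if
\begin{itemize}
\item every chain of pairs with $z_i=z'_j$ has at most $10n_0/J$ elements, and
\item for each $d\in\Zbb_J$, every chain of pairs with $b(z_i)-b(z'_j)\equiv d$ has at most $24n_0/\sqrt J$ elements.
\end{itemize}
This relation is symmetric, and no string is compatible with itself. Apply Lemma~\ref{lem:chain} with $Q=J^2$ and with $Q=J$. Two independent uniform strings are incompatible with probability at most $(J+1)2^{-8n_0/J}$. By Tur\'an's theorem, a graph with $V$ vertices and average degree $\Delta$ has an independent set of size at least $V/(\Delta+1)$. Hence there are at least $2^{8n_0/J}/(J+1)$ pairwise compatible strings.

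For each of them put $t=v_{z_1}\cdots v_{z_{n_0}}$ into $\mathcal T$. A common subsequence of $t$ and $t'+e$ uses a chain of fewer than $2n_0$ pairs of blocks. Bound the matches in a pair by $\Lambda$ if $z_i=z'_j$, and by \eqref{eq:middlecode} otherwise. Since $\sum_{d\in\Zbb}2^{-|d|}=3$,
\[
\frac{\LCS(t,t'+e)}{n_1}\le\frac{10}J+3\cdot\frac8{\sqrt J}\cdot\frac{24}{\sqrt J}+\frac{256}J=\frac{842}J .
\]
This is less than one, so the strings placed in $\mathcal T$ are distinct.
\end{IEEEproof}

\subsection{The inner strings and the concatenated code}
Let $J$ be large in terms of $q$, and put
\[
\beta=\frac1J\left\lfloor\frac{J}{q+\sqrt q}\right\rfloor,\qquad\alpha=1-(q-1)\beta .
\]
Then $\alpha=1/\sqrt q+O(1/J)$ and $0<\beta<\alpha$. Moreover,
\begin{equation}
\beta\le\frac{\gamma_q}2,\qquad\frac1q\Bigl(1-\frac\beta\alpha\Bigr)=\frac{\gamma_q}2+O(1/J). \label{eq:balance}
\end{equation}
For $a\in\{0,\dots,J-1\}$ define a short period $\ell_a=J2^{J-a}$ and a long period $m_a=J2^{J+a}$. Let $N=qJ8^J$.

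Consider the string of length $\ell_a$ that consists of $\alpha\ell_a$ symbols $\sigma$, followed by a run of length $\beta\ell_a$ of each other symbol. Repeat it to length $m_a$, and call the result a $\sigma$-\textit{phase}. The inner string $w_a\in\Fbb_q^N$ consists of the phases for $\sigma=0,1,\dots,q-1$, repeated cyclically.

\begin{lemma}\label{lem:inner}
If $u$ is a substring of $w_a$ and $v$ is a substring of $w_{a'}$, then
\[
\LCS(u,v)\le\Bigl(\frac{\gamma_q}2+O(1/J)\Bigr)(|u|+|v|)+O\bigl(2^{-|a-a'|}\bigr)\min(|u|,|v|)+O(2^{-J}N).
\]
\end{lemma}
\begin{IEEEproof}
We have $\LCS(u,v)\le\min(|u|,|v|)$. So the claim is immediate if $a=a'$ or if $\min(|u|,|v|)\le\frac{\gamma_q}2(|u|+|v|)$. We may thus assume that $d=a'-a>0$ and that $|u|+|v|=O(\min(|u|,|v|))$.

First suppose that $v$ lies in a single $\sigma$-phase. An interval of this phase that contains $k$ symbols $\sigma$ has length at least $k/\alpha-\ell_{a'}$. An interval that contains $k$ copies of another symbol has length at least $k/\beta-\ell_{a'}$. The string $u$ has $r\le q(|u|/\ell_a+2)$ runs, and the matches from different runs span disjoint intervals of $v$. If a common subsequence has $k_1$ symbols $\sigma$ and $k_2$ other symbols, then
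\[
|v|\ge k_1/\alpha+k_2/\beta-r\ell_{a'} .
\]
Also $k_1\le|u|/q+m_a$, since $w_a$ has period $qm_a$ and each period contains $m_a$ symbols $\sigma$. Consequently
\begin{align*}
k_1+k_2&\le\beta|v|+(1-\beta/\alpha)k_1+r\ell_{a'}\\
&\le\Bigl(\frac{\gamma_q}2+O(1/J)\Bigr)(|u|+|v|)+q2^{-d}|u|+O(m_a),
\end{align*}
where we used \eqref{eq:balance} and $\ell_{a'}\le m_a$.

In general $v$ meets at most $|v|/m_{a'}+2$ phases. Cut the common subsequence at their boundaries and add the bounds for the pieces. The terms $O(m_a)$ total $O(2^{-d}|v|+m_a)$, and $m_a\le2^{-J}N$. The lemma follows.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every $q\ge2$ there are constants $C_q,\delta_q>0$ such that
\[
\underline R_q\Bigl(1-\frac{2}{q+\sqrt q}-\delta\Bigr)\ge2^{-C_q/\delta},\qquad0<\delta\le\delta_q .
\]
\end{theorem}
\begin{IEEEproof}
Take $\mathcal T$ from Lemma~\ref{lem:outer}. Encode $t\in\mathcal T$ as $w_{t_1}\cdots w_{t_{n_1}}$, a string of length $n=n_1N$. Consider a common subsequence of the encodings of distinct $t$ and $t'$. It uses a chain of fewer than $2n_1$ pairs $(i,j)$ of inner blocks. For each pair, let $u_{ij}$ and $v_{ij}$ be the shortest substrings of the two blocks that contain its matches. In each encoding these substrings are disjoint and occur in the order of the chain. In particular $\sum(|u_{ij}|+|v_{ij}|)\le2n$.

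Fix an integer $d$. For a pair with $t_i-t'_j=d$, the string $t^{(N)}$ on the positions of $u_{ij}$ and the string $(t'+d)^{(N)}$ on the positions of $v_{ij}$ consist of one and the same symbol. By Lemmas~\ref{lem:stretch} and~\ref{lem:outer},
\[
\sum_{t_i-t'_j=d}\min(|u_{ij}|,|v_{ij}|)\le\LCS\bigl(t^{(N)},(t'+d)^{(N)}\bigr)\le\frac{842\,n}J .
\]
Now sum Lemma~\ref{lem:inner} over the chain. The common subsequence has length at most
\[
\gamma_qn+O(n/J)+O\Bigl(\sum_{d\in\Zbb}2^{-|d|}\frac nJ\Bigr)+O(2^{-J}n)\le\Bigl(\gamma_q+\frac{C'}J\Bigr)n,
\]
where $C'$ depends only on $q$.

Choose $J=\lceil2C'/\delta\rceil$, which is large enough if $\delta_q$ is small. For a length that is not a multiple of $16^JN$, pad the codewords with fewer than $16^JN$ zeros. This adds a bounded amount to any common subsequence. For every large $n$ we thus obtain a code that corrects $\lfloor(1-\gamma_q-\delta)n\rfloor$ deletions. The lower limit of its rate is at least
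\[
\frac{8}{J\,16^JN\log q}=\frac{8}{qJ^2\,2^{7J}\log q}\ge2^{-8J}
\]
for large $J$. Since $J=O(1/\delta)$, the theorem follows.
\end{IEEEproof}

\begin{corollary}
There are absolute constants $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$,
\[
2^{-C/\delta}\le\underline R_2(\sqrt2-1-\delta)\le\overline R_2(\sqrt2-1-\delta)\le2^{-c/\delta}.
\]
\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} for $q=2$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
The corollary shows how far the fractional matching bound is from the truth at high noise. The exponent of the fractional matching number stays above $0.02$ up to the threshold. It therefore exceeds the exponent of the matching number by a factor $2^{\Theta(1/\delta)}$. For a single deletion, in contrast, the two numbers agree up to an exponentially small relative error~\cite{CVV}.

Three questions remain. The constants $c$ and $C$ given by our proofs are far apart, and we do not know whether $\delta\log(1/\overline R_2(\tau^*-\delta))$ has a limit. The outer code of Lemma~\ref{lem:outer} is obtained by a counting argument, and we have not given efficient encoding or decoding. Finally, for $q\ge3$ we have only the lower bound. The count of marked cells in Lemma~\ref{lem:fine} pairs the upward steps of one symbol with the downward steps of the other, and we know no substitute for this over larger alphabets.

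In summary, the rate of optimal binary codes at a small distance $\delta$ below the zero-rate threshold is $2^{-\Theta(1/\delta)}$. A code of rate $R$ has of the order of $\log(1/R)$ scales at its disposal, and the fraction of deletions that it must give up is of the order of the reciprocal of this number.

\appendix[Proof of Lemma~\ref{lem:many}]
Fix an optimal template $\theta$ for $w$. Its runs are called \textit{segments}, and a $\sigma$-segment is one on which $\theta$ equals $\sigma$. We first note three consequences of optimality.

If $\theta$ switches at $i$, then neither $i$ nor $i+1$ is a mismatch. Otherwise, flipping $\theta$ at that position would remove a mismatch without increasing the number of switches. So every segment is a union of runs of $w$.

Next let $I=(a,b]$ be a nonempty interval in a $\bs$-segment. Comparing the two values of \eqref{eq:middle} gives
\begin{equation}
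X_\sigma(w_{\le a})+Y_\sigma(w_{>b})\le|w_I|_\bs-|w_I|_\sigma. \label{eq:inside}
\end{equation}
The left side is at least $-2h$, so
\begin{equation}
|I|\le2|w_I|_\bs+2h. \label{eq:length}
\end{equation}

Finally, suppose that a $\bs$-segment begins at position $i+1>1$. Let $S_1$ and $S_2$ be the scores of $\theta$ on $w_{\le i}$ and $w_{>i}$. Then $A_\sigma(w_{\le i})\ge S_1$, and $A_\bs(w_{\le i})+S_2\le\Phi(w)=S_1+S_2-h$. Hence
\begin{equation}
X_\sigma(w_{\le i})=h. \label{eq:edge}
\end{equation}
Symmetrically, $Y_\sigma(w_{>i})=h$ if a $\bs$-segment ends at $i<|w|$.

\textit{Clusters from mismatches.} Fix $\sigma$ and a $\bs$-segment. Give each symbol $\sigma$ in it a \textit{coordinate}, namely the number of symbols $\bs$ that precede it in the segment. An occupied coordinate $t$ carries a whole run, and so at least $12$ symbols. Let $N(t,k)$ be the number of symbols $\sigma$ in the segment whose coordinate is within $k/2$ of $t$. Let $k(t)$ be the largest power of two $k$ with $N(t,k)\ge12k$. It exists because $k=1$ qualifies.

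Repeatedly select a remaining occupied coordinate $t$ with the largest $k=k(t)$, and remove all coordinates within $4k$ of it. By maximality, the removed coordinates carry at most $N(t,8k)<96k$ symbols $\sigma$. We charge these symbols to $t$.

For a selected $t$, let $I=(a,b]$ be the shortest interval containing the symbols counted by $N(t,k)$. It satisfies condition 1) of Definition~\ref{def:cluster}, and \eqref{eq:inside} gives condition 2). In particular $k\le2h/11$. By \eqref{eq:length}, the interval $I$ and all symbols charged to $t$ lie in an interval of length $O(h)$.

Condition 2) implies $X_\sigma(w_{\le a})\le h-11k$. If the segment is not the first, \eqref{eq:edge} then shows that at least $11k$ symbols $\bs$ precede $I$ in the segment. If the segment is the first and fewer than $k$ such symbols precede $I$, then $a=O(h)$ by \eqref{eq:length}, and we discard $I$. We treat the right side in the same way. The symbols charged to discarded intervals lie within $O(h)$ of an end of $w$, so there are $O(h)$ of them.

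Each remaining interval has its hull inside its segment. It satisfies condition 3), by \eqref{eq:length} and $2k+2h\le3h$. Number the symbols $\bs$ of the segment in order. Those in the hull have numbers within $3k/2$ of $t$. A coordinate $t'$ selected later has $k(t')\le k$ and $|t'-t|>4k$, so the hulls are disjoint.

Taking all $\bs$-segments together gives one family for each $\sigma$. Let $Z$ be the number of mismatches of $\theta$ in $P$, and let $\Sigma_1$ be the sum of $k$ over the clusters of these two families that begin in $P$. The charging shows that
\begin{equation}
Z\le96\,\Sigma_1+O(h). \label{eq:mismatch}
\end{equation}

\textit{Clusters from switches.} Let $k_0$ be the power of two with $h/12<k_0\le h/6$. Consider a $\sigma$-segment $I$ that is neither first nor last and has at most $k_0$ mismatches. Flipping $\theta$ on $I$ would save two switches, so $|w_I|_\sigma\ge2h\ge12k_0$. By \eqref{eq:edge} and its mirror image, with the symbols interchanged, both leads of $\sigma$ at the ends of $I$ equal $-h$.

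Each neighboring segment contains at least $h\ge6k_0$ symbols $\bs$, since flipping it would save a switch. Together with \eqref{eq:length}, this shows that $I$ is a $(\sigma,k_0)$-cluster. It also shows that, for a fixed $\sigma$, these clusters have disjoint hulls. They form the other two families. Let $\Sigma_2$ be the sum of $k_0$ over their clusters that begin in $P$.

Suppose that $\theta_P$ has $S$ switches. Then at least $S-1$ segments lie in $P$ between two switches. Each of them is either one of these clusters or has more than $k_0>h/12$ mismatches. Hence $h(S-1)\le12\,\Sigma_2+12Z$. With \eqref{eq:mismatch} we obtain
\[
c_h(w_P)\le Z+hS\le13Z+12\,\Sigma_2+h\le1248\,(\Sigma_1+\Sigma_2)+O(h).
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
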